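\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{example}{Example}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wt}{\widetilde}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Nm}{\mathcal{N}}
\begin{document}

\title{Recovering Sparse Signals from Hybrid Scattering Coefficients at Two Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hybrid scattering transform of Perlmutter, He, Iwen and Hirn turns a signal into a spike train and records the $L^p$ norms of its convolutions with Gabor filters. Their main theorem recovers a collision-free spike train, outside an exceptional family, from $p+2$ random frequencies when $p$ is even and $4p+2$ when $p$ is odd. For every positive integer $p\neq2$, we show that two frequencies suffice, that one does not, and that there is no exceptional family. We also allow collisions. If $4$ divides $p$, or if $p\geq47$, two random frequencies determine an arbitrary real spike train on a grid, up to translation, reflection and sign. For every $p\neq2$, the same holds for all but finitely many values of the last amplitude. It also holds within the class of positive spike trains, with one frequency taken small if $p$ is odd.
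\end{abstract}

\section{Introduction}\label{sec:intro}

Mallat's scattering transform \cite{Mallat} models a convolutional network by a cascade of fixed filters and moduli. Its outputs are invariant by design, and a basic question is whether they lose anything beyond the intended invariances. Perlmutter, He, Iwen and Hirn \cite{PHIH} studied this question for a hybrid network with two layers. The first layer uses a wavelet and max-pooling to reduce a piecewise polynomial to finitely many positive spikes. The second measures these spikes with Gabor filters. This paper concerns the information retained by the second layer.

As in \cite{PHIH}, the spikes lie on a grid, which we rescale to be $\mathbb{Z}$. A \emph{signal} is a nonzero finite sum
\begin{equation*}
x=\sum_{j\in\mathbb{Z}}x_j\delta_j,\qquad x_j\in\mathbb{R}.
\end{equation*}
Its nonzero coefficients are its \emph{amplitudes}, and $D$ denotes the diameter of its support. We fix an integer $p\geq1$ and consider
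\begin{equation*}
f_\xi[x](s)=\|g_{s,\xi}\star x\|_p^p,\qquad g_{s,\xi}(t)=1_{[0,1]}(t/s)e^{\ii\xi t}.
\end{equation*}
We call two signals \emph{equivalent} if they differ by translation, reflection and a global sign. Equivalent signals have the same measurements. Let $\mathcal{D}(x)$ be the set of positive differences between support points. The signal is \emph{collision free} if each such difference comes from only one pair.

Theorem 3 of \cite{PHIH} assumes that $x$ is collision free and that its support lies outside a family of six-point sets. It shows that $p+2$ Gaussian frequencies for even $p$, or $4p+2$ for odd $p$, almost surely determine $x$ among signals with the same number of spikes and the same difference set. The support is recovered from $\mathcal{D}(x)$ by the theorem of Bekir and Golomb \cite{BG}, as in sparse phase retrieval \cite{RCLV}. That step cannot handle collisions or the six-point examples, which go back to Bloom \cite{Bloom}. We know of no later improvement for these measurements. In a related direction, Kanter \cite{Kanter} (see also \cite{HP}) showed that, when $p$ is not an even integer, a real function is determined up to translation and sign by the $L^p$ norms of \emph{all} linear combinations of its translates.

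Our first result shows that a single frequency already leaves only a discrete ambiguity. It holds for all signals simultaneously.

\begin{thm}\label{thm:one}
Let $p\geq1$ be an integer and let $z=e^{-\ii\xi}$ be transcendental. Then the amplitudes of every signal $x$ are algebraic over
\begin{equation*}
\Q\big(z,f_\xi[x](1),f_\xi[x](2),\ldots\big).
\end{equation*}
In particular, only finitely many signals $\wt x$ supported in a given bounded interval satisfy $f_\xi[\wt x]=f_\xi[x]$.
\end{thm}

Write $\Q(x)$ for the field generated by the amplitudes of $x$. We call $(\xi_1,\xi_2)$ \emph{generic for $x$} if $e^{-\ii\xi_1}$ and $e^{-\ii\xi_2}$ are algebraically independent over $\Q(x)$. The algebraic closure of a countable field is countable, so two independent frequencies with atomless distributions are generic for $x$ almost surely. By the Lindemann--Weierstrass theorem, the fixed pair $(1,\sqrt2)$ is generic for every signal with algebraic amplitudes. The following is our main result.

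\begin{thm}\label{thm:main}
Let $p\neq2$ be a positive integer, let $x$ be a signal, and let $(\xi_1,\xi_2)$ be generic for $x$. Let $\wt x$ be a signal with
\begin{equation}\label{eq:hyp}
f_{\xi_\ell}[\wt x](s)=f_{\xi_\ell}[x](s),\qquad \ell=1,2,\quad s=1,2,\ldots.
\end{equation}
Then $\wt x$ is equivalent to $x$ in each of the following cases.
\begin{enumerate}
\item[(a)] $x$ is collision free and $\wt x$ has at most as many spikes as $x$.
\item[(b)] $4$ divides $p$, or $p\geq25$ is odd, or $p\geq48$.
\item[(c)] Both signals have positive amplitudes and, if $p$ is odd, $|\xi_2|D<\pi$.
\item[(d)] The last amplitude of $x$ lies outside a finite set that depends only on $p$, the support of $x$, and its other amplitudes.
\end{enumerate}
\end{thm}

The hypotheses of \cite[Theorem 3]{PHIH} imply \eqref{eq:hyp}. Thus case (a) lowers the number of frequencies in that theorem to two and removes its exceptional family. The other cases allow arbitrary collisions and assume nothing about the support of $\wt x$. Case (b) places no condition on either signal, and case (c) covers the outputs of the first layer. For signals supported in $\{0,\ldots,n-1\}$, only the scales $1,\ldots,n$ are needed, so the data consist of $2n$ numbers. In Section \ref{sec:sharp} we show that one frequency is not enough in (a), (b) or (d).

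The exponent $2$ has to be excluded. For $p=2$, one generic frequency gives exactly the autocorrelation of $x$ (see \eqref{eq:cij}), and further frequencies add nothing. Bloom's pair then violates both (a) and (c). For odd $p\leq23$ and for $p=6,10,\ldots,46$, we do not know whether the conclusion holds for the pairs of signals left out by (a), (c) and (d).

\section{Window Polynomials and Valuations}\label{sec:tools}

We collect here the notation and three lemmas used below. The lemmas are proved in Section \ref{sec:aux}. Throughout, $m=p/2$, and a tilde marks a quantity formed from $\wt x$.

The \emph{window polynomials} of $x$ are
\begin{equation*}
\beta_{i,j}(z)=\sum_{l=i}^jx_lz^l,
\end{equation*}
with $\beta_{i,j}=0$ for $j<i$. We also write $X(z)=\sum_lx_lz^l$. Set $f_\xi(0)=f_\xi(-1)=0$ and
\begin{equation*}
c_d=f_\xi(d+1)-2f_\xi(d)+f_\xi(d-1),\qquad d\geq0.
\end{equation*}
Knowing all the $c_d$ is the same as knowing $f_\xi$ at the positive integers. The first lemma is the grid form of \cite[Theorem 4]{PHIH}.

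\begin{lem}\label{lem:knots}
At $z=e^{-\ii\xi}$ we have $c_d=\sum_ic_{i,i+d}$, where
\begin{equation}\label{eq:cij}
c_{i,j}=|\beta_{i,j}|^p-|\beta_{i+1,j}|^p-|\beta_{i,j-1}|^p+|\beta_{i+1,j-1}|^p.
\end{equation}
Moreover, $c_{i,j}=0$ unless $x_ix_j\neq0$, and $\sum_dc_d=|X|^p$.
\end{lem}

For a real Laurent polynomial $F$, put $\Nm(F)=F(z)F(1/z)$. This equals $|F|^2$ on the unit circle. Like every Laurent polynomial invariant under $z\mapsto1/z$, it is a polynomial in $u=z+1/z$. Its degree in $u$, written $\deg$, is its largest exponent of $z$. We set $\deg0=-\infty$.

\begin{lem}\label{lem:power}
Let $m>1$. Suppose that six real numbers $A,B,C,\wt A,\wt B,\wt C$ satisfy
\begin{align*}
A+B-C&=\wt A+\wt B-\wt C,\\
|A|^m+|B|^m-|C|^m&=|\wt A|^m+|\wt B|^m-|\wt C|^m,
\end{align*}
and that $|C|,|\wt C|\leq M:=\max\{|A|,|B|,|\wt A|,|\wt B|\}$. Then
\begin{equation*}
|AB-\wt A\wt B|\leq\kappa_mM|C-\wt C|,
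\end{equation*}
where $\kappa_m$ depends only on $m$.
\end{lem}

The next lemma is a form of the classical Wronskian bound for sums of powers of polynomials; see Newman and Slater \cite{NS}.

\begin{lem}\label{lem:indep}
Let $p\geq48$, or let $p\geq25$ be odd. Let $F_1,\ldots,F_n$, $n\leq6$, be pairwise non-proportional real polynomials that are positive on an open interval. Then $F_1^m,\ldots,F_n^m$ are linearly independent on that interval.
\end{lem}

Finally, a \emph{size} on a subfield $\F\subseteq\mathbb{C}$ will mean the negative of a real valuation that is trivial on $\Q$. Thus it is a map $\lambda:\F\setminus\{0\}\to\mathbb{R}$ that vanishes on nonzero rationals and, with $\lambda(0)=-\infty$, satisfies
\begin{equation*}
\lambda(st)=\lambda(s)+\lambda(t),\qquad\lambda(s+t)\leq\max\{\lambda(s),\lambda(t)\}.
\end{equation*}
A sum with a unique term of largest size has the size of that term. We use two standard extension facts \cite{EP}. If $t$ is transcendental over $\F$ and $\tau\in\mathbb{R}$, then
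\begin{equation*}
\lambda\Big(\sum_jq_jt^j\Big)=\max_j\{\lambda(q_j)+j\tau\},\qquad q_j\in\F,
\end{equation*}
extends $\lambda$ to $\F(t)$. Also, every size on $\F$ extends to $\mathbb{C}$.

\section{The Proof of Theorem \ref{thm:one}}

The argument adapts the proof of Gauss's lemma. We make $z$ large in a valuation, so that a single window dominates one of the $c_d$.

\begin{proof}[The Proof of Theorem \ref{thm:one}]
Let $\F$ be the field in the statement. It contains every $c_d$, and $c_d=0$ for $d>D$. Choose a size on $\F$ with $\lambda(z)=1$, and choose $\tau>0$ such that $p\tau>\lambda(c_d)$ for all $d$.

Suppose that some amplitude is transcendental over $\F$. Extend $\lambda$ to $\mathbb{C}$ so that this amplitude has size $\tau$. Then $\mu=\max_l\lambda(x_l)\geq\tau$. For $l\leq l'$, we have
\begin{equation*}
|\beta_{l,l'}|^2=\sum_{l\leq s,t\leq l'}x_sx_tz^{t-s}.
\end{equation*}
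Every term except $x_lx_{l'}z^{l'-l}$ has size less than $2\mu+l'-l$. Hence
\begin{equation*}
\lambda(|\beta_{l,l'}|^p)\leq m(2\mu+l'-l),
\end{equation*}
with equality exactly when $\lambda(x_l)=\lambda(x_{l'})=\mu$.

Let $i$ and $j$ be the first and last indices at which $\mu$ is attained, and put $d=j-i$. All windows in the formula for $c_d$ have $l'-l\leq d$, so $|\beta_{i,j}|^p$ is the unique term of largest size. It follows that $\lambda(c_d)=m(2\mu+d)\geq p\tau$, a contradiction.

The signals $\wt x$ in the last assertion therefore form a countable set. This set is semialgebraic, so it is finite.
\end{proof}

As is usual in generic identifiability arguments, one more generic measurement can now test all the candidates at once.

\begin{prop}\label{prop:interval}
If $(\xi_1,\xi_2)$ is generic for $x$ and \eqref{eq:hyp} holds, then $c_d=\wt c_d$ for all $d$ and all $\xi$ in an open interval containing $\xi_2$.
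\end{prop}

\begin{proof}
Put $z_\ell=e^{-\ii\xi_\ell}$. By Lemma \ref{lem:knots}, the measurements at $\xi_1$ are algebraic over $\Q(x,z_1)$. By Theorem \ref{thm:one}, so are the amplitudes of $\wt x$. Hence $z_2$ is transcendental over $\F=\Q(x,\wt x)$.

In particular, no nonzero window polynomial of either signal vanishes at $z_2$. Writing $|\beta|^p=\Nm(\beta)^m$, we see that $\phi=c_d-\wt c_d$ extends to a holomorphic germ at $z_2$ that is algebraic over the field $\F(z)$ of rational functions. If this germ is nonzero, it satisfies an equation $\sum_jq_j(z)\phi^j=0$ with $q_j\in\F[z]$ and $q_0\neq0$. Then $\phi(z_2)=0$ gives $q_0(z_2)=0$, which is impossible. Only finitely many $d$ need to be considered.
\end{proof}

\section{The Proof of Theorem \ref{thm:main}}

By Proposition \ref{prop:interval}, we may assume that $c_d=\wt c_d$ for all $d$ on an open interval $I$. We shrink $I$ so that no nonzero window polynomial vanishes there. Only in case (c) will we use that $I$ can be taken to contain $\xi_2$.

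Translate both supports to begin at $0$. Lemma \ref{lem:knots} gives $|X|=|\wt X|$ on $I$, and therefore
\begin{equation*}
S:=\Nm(X)=\Nm(\wt X).
\end{equation*}
Thus both signals have diameter $D$. Their end amplitudes $a=x_0$, $b=x_D$ and $\wt a=\wt x_0$, $\wt b=\wt x_D$ satisfy $ab=\wt a\wt b$. The case $D=0$ is now clear, so let $D\geq1$.

Write $X=a+Y+bz^D$ and put
\begin{equation*}
A=\Nm(Y+bz^D),\quad B=\Nm(a+Y),\quad C=\Nm(Y).
\end{equation*}
Comparing extreme exponents gives
\begin{equation}\label{eq:deg}
\deg C<\deg A<D,\qquad\deg C<\deg B<D,
\end{equation}
also when $Y=0$. Expanding shows that $A+B-C=S-ab(z^D+z^{-D})$, and Lemma \ref{lem:knots} gives $c_D=S^m-A^m-B^m+C^m$. Consequently,
\begin{align}
K&:=A+B-C=\wt A+\wt B-\wt C,\label{eq:K}\\
E&:=A^m+B^m-C^m=\wt A^m+\wt B^m-\wt C^m,\label{eq:E}
\end{align}
where \eqref{eq:K} holds identically and \eqref{eq:E} holds on $I$. Before treating the four cases, we record what a failure of uniqueness would imply.

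\begin{prop}\label{prop:gap}
If $x$ and $\wt x$ are not equivalent, then $C\neq\wt C$ and
\begin{equation}\label{eq:gap}
\deg(AB-\wt A\wt B)=D+\deg(C-\wt C).
\end{equation}
\end{prop}

\begin{proof}
Suppose that $C=\wt C$. Since $m\neq1$, strict convexity or concavity shows that two nonnegative numbers are determined, up to order, by their sum and the sum of their $m$th powers. By \eqref{eq:K} and \eqref{eq:E}, $(\wt B-A)(\wt B-B)$ vanishes on $I$, so one factor is the zero polynomial. Reflecting $x$ exchanges $A$ and $B$, so we may assume $\wt B=B$. Now
\begin{equation}\label{eq:BC}
B-C=a\Big(a+\sum_{0<l<D}x_l(z^l+z^{-l})\Big).
\end{equation}
Together with $ab=\wt a\wt b$, this gives $ax_l=\wt a\wt x_l$ for $0\leq l\leq D$. Hence $\wt x=\pm x$, contrary to assumption.

So $C\neq\wt C$. From $(Y+bz^D)(a+Y)=XY+abz^D$ we obtain
\begin{equation}\label{eq:H}
AB=SC+H,\quad H=a^2b^2+ab\big(Z(z)+Z(1/z)\big),
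\end{equation}
where $Z=z^{-D}XY$. The exponents of $Z$ lie between $1-D$ and $D-1$, so $\deg H<D$. Since $\deg S=D$, subtracting the same identity for $\wt x$ proves \eqref{eq:gap}.
\end{proof}

\begin{proof}[The Proof of Case (a)]
Continue all the functions $\Nm(\beta)^m$, for both signals, along one path from the arc corresponding to $I$ to large real $z$, avoiding $0$ and their zeros. For large real $z$, each becomes $|\Nm(\beta)(z)|^m$ times a constant of modulus one. The identities $c_d=\wt c_d$ persist.

By a \emph{gap} we mean a difference of consecutive support points. Let $i<j$ be support points of $x$, let $d=j-i$, and let $\gamma$ be the smaller of the first and last gaps in $[i,j]$. As $z\to+\infty$,
\begin{equation*}
\Nm(\beta_{i,j})=x_ix_jz^d\big(1+\kappa z^{-\gamma}+O(z^{-\gamma-1})\big),\qquad\kappa\neq0.
\end{equation*}
Indeed, if $i,j$ are consecutive, then $\gamma=d$ and $\kappa=(x_i^2+x_j^2)/(x_ix_j)$. Otherwise the second largest difference in $[i,j]$ is $d-\gamma>0$, and it comes from a single pair.

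The other three terms of \eqref{eq:cij} have a sum asymptotic to a nonzero multiple of $z^{m(d-\gamma)}$. In the consecutive case, this sum is $-|x_i|^p-|x_j|^p$. Otherwise the two end gaps differ, so exactly one of the three terms has this order and the others have lower order. Hence there are $\kappa_0,\kappa_1\neq0$ such that
\begin{equation*}
\frac{c_{i,j}}{\kappa_0z^{md}}=1+m\kappa z^{-\gamma}+\kappa_1z^{-m\gamma}+o\big(z^{-\min\{1,m\}\gamma}\big).
\end{equation*}
Because $m\neq1$, the quantity $|z^{-md}c_{i,j}-\kappa_0|$ has exact order $z^{-\min\{1,m\}\gamma}$. Thus $c_d=c_{i,j}$ is not identically zero, and it determines $\gamma=\gamma(d)$.

It follows that $\mathcal{D}(x)\subseteq\mathcal{D}(\wt x)$. If $x$ has $k$ spikes, the first set has $\binom k2$ elements. So $\wt x$ also has $k$ spikes, is collision free, and has the same difference set. The expansion then applies to $\wt x$ and gives $\wt\gamma(d)=\gamma(d)$.

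Let $\Gamma(d)$ be the set of gaps lying between the two support points at distance $d$, and let $\Gamma(0)=\emptyset$. Then
\begin{equation*}
\Gamma(d)=\{\gamma(d)\}\cup\Gamma(d-\gamma(d)),
\end{equation*}
so $\wt\Gamma=\Gamma$ by induction. The gaps are distinct, $\Gamma(D)$ lists all of them, and the sets $\Gamma(d)$ with two elements list the neighboring pairs. This determines the sequence of gaps up to reversal.

After a reflection, the supports therefore coincide. The coefficients of $S$ give $x_ix_j=\wt x_i\wt x_j$ for all distinct support points. For $k\geq3$, this forces $\wt x=\pm x$. For $k=2$, we have $C=\wt C=0$, and Proposition \ref{prop:gap} applies.
\end{proof}

\begin{proof}[The Proof of Case (b)]
Suppose that the signals are not equivalent, so that $C\neq\wt C$.

If $4$ divides $p$, then $m$ is an even integer and \eqref{eq:E} is a polynomial identity. By \eqref{eq:deg}, Lemma \ref{lem:power} applies at all large real $z$, with $M=O(z^{D-1})$. It gives
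\begin{equation}\label{eq:small}
|AB-\wt A\wt B|=O(z^{D-1})|C-\wt C|,
\end{equation}
which contradicts \eqref{eq:gap}.

For the remaining $p$, group the nonzero polynomials among $A,B,C,\wt A,\wt B,\wt C$ by proportionality. By Lemma \ref{lem:indep}, applied in the variable $u$, the terms of \eqref{eq:E} cancel within each group. By symmetry, assume $\deg C\leq\deg\wt C$. If $C\neq0$, then \eqref{eq:deg} shows that only $\wt C$ can share a group with $C$. Cancellation then forces $C=\wt C$. If $C=0$, then $A$ and $B$ are constant, while $\deg\wt A>\deg\wt C\geq0$. Only $\wt B$ can then share a group with $\wt A$, and these two terms have the same sign. Both alternatives are impossible.
\end{proof}

\begin{proof}[The Proof of Case (c)]
Each of the six polynomials is either zero or positive on $(0,\infty)$. We claim that \eqref{eq:E} holds there, with nonnegative powers. For even $p$ this is clear. Let $p$ be odd. When $|\xi|D<\pi$, the terms of a nonzero window polynomial lie in a common open half-plane bounded by a line through $0$, so their sum is nonzero. Hence \eqref{eq:E} continues analytically along the unit circle from $\xi_2$ to $z=1$, and from there along $(0,\infty)$, with every nonzero power remaining positive.

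Suppose that the signals are not equivalent. If $p>2$, Lemma \ref{lem:power} again gives \eqref{eq:small}, contradicting \eqref{eq:gap}.

If $p=1$, write $P,Q,R$ for the nonnegative square roots of $A,B,C$. Then $E=P+Q-R$, and squaring gives $PQ-ER=(E^2-K)/2$. The same holds for $\wt x$. Thus $PQ-\wt P\wt Q=E(R-\wt R)$, and
\begin{equation*}
AB-\wt A\wt B=E\,\frac{PQ+\wt P\wt Q}{R+\wt R}\,(C-\wt C).
\end{equation*}
Since $C$ and $\wt C$ are not both zero, $R+\wt R$ is bounded away from zero as $z\to+\infty$. By \eqref{eq:H}, $PQ\leq\sqrt S R+\sqrt{|H|}$, and similarly for $\wt x$. So the fraction is $O(z^{D/2})$. By \eqref{eq:deg}, $E=O(z^{(D-1)/2})$. Therefore $|AB-\wt A\wt B|=O(z^{D-1/2})|C-\wt C|$, which again contradicts \eqref{eq:gap}.
\end{proof}

The last case uses a valuation analogue of a device from Fourier phase retrieval, where a large end sample puts all zeros on one side of the unit circle \cite{HES}. Here we must also show that the measurements force $\wt x$ to have its largest sample at an end.

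\begin{proof}[The Proof of Case (d)]
Fix $x_0,\ldots,x_{D-1}$. Consider the set of $b\neq0$ for which some inequivalent signal supported in $\{0,\ldots,D\}$ has the same $c_0,\ldots,c_D$ as $x$ on an open arc. By the Tarski--Seidenberg theorem this set is semialgebraic, so it is finite if it is countable. It therefore suffices to prove equivalence when $b$ is transcendental over $\Q(x_0,\ldots,x_{D-1})$.

Choose a size that is trivial on that field and has $\lambda(b)=1$. Extend it to the algebraic closure $\F$ of $\Q(x,\wt x)$ in $\mathbb{C}$. As a Laurent polynomial in $z$, $S$ has a constant coefficient of size $2$, and its other coefficients have size at most $1$. Let $i\leq j$ be the first and last indices attaining $\mu=\max_l\lambda(\wt x_l)$. The coefficient of $z^{j-i}$ in $\Nm(\wt X)=S$ has size $2\mu$, and no coefficient has larger size. Hence $\mu=1$ and $i=j$.

Suppose that $j\in\{0,D\}$, and reflect $\wt x$ if necessary so that $j=D$. All roots of $X$ and $\wt X$ then have negative size, since at any other point the leading term dominates. So both polynomials have as their roots exactly the roots of $S$ of negative size, with multiplicity. They are proportional, and $\Nm(\wt X)=\Nm(X)$ gives $\wt X=\pm X$.

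It remains to exclude $0<j<D$. Choose $\epsilon$ with
\begin{equation*}
0<D\epsilon<1-\max_{l\neq j}\lambda(\wt x_l).
\end{equation*}
Since $\lambda(\wt a)+\lambda(\wt b)=\lambda(ab)=1$, we have $D\epsilon<1/2$. Choose $\xi\in I$ such that $z=e^{-\ii\xi}$ is transcendental over the countable field $\F$. Extend $\lambda$ to $\mathbb{C}$ with $\lambda(z)=\epsilon$, and evaluate all functions at this $z$. Then $\lambda(K)=2$. Set
\begin{equation*}
\sigma=(\wt C-\wt B)/K,\qquad\tau=(\wt C-\wt A)/K.
\end{equation*}
By \eqref{eq:K}, the numbers $\wt A/K$, $\wt B/K$, $\wt C/K$ equal $1+\sigma$, $1+\tau$, $1+\sigma+\tau$. Formula \eqref{eq:BC} for $\wt x$ and its reflection gives
\begin{align*}
\lambda(\sigma)&=\lambda(\wt a)-1+j\epsilon<0,\\
\lambda(\tau)&=\lambda(\wt b)-1+(D-j)\epsilon<0.
\end{align*}
In particular, $\lambda(\sigma\tau)=-1+D\epsilon$.

We work in the completion with respect to $\lambda$. If $\lambda(\rho)<0$, the binomial series $(1+\rho)^m$ converges there, and the square roots of $(1+\rho)^p$ are $\pm(1+\rho)^m$. Fix a square root $K^m$ of $K^p$. Since $B$ and $C$ do not involve $b$, the numbers $B/K$, $C/K$ and $A/K-1=(C-B)/K$ have size at most $-2+D\epsilon$. As $m\geq1/2$, one choice of sign gives
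\begin{equation}\label{eq:eta}
\pm E/K^m=1+\eta,\quad\lambda(\eta)\leq-1+\tfrac12D\epsilon<\lambda(\sigma\tau).
\end{equation}
Computing $E$ from $\wt x$ instead, we find signs $e_1,e_2,e_3$ with
\begin{equation*}
1+\eta=e_1(1+\sigma)^m+e_2(1+\tau)^m-e_3(1+\sigma+\tau)^m.
\end{equation*}
The integer $e_1+e_2-e_3-1$ has negative size, so it is zero. Thus $(e_1,e_2,e_3)$ is $(1,1,1)$, $(1,-1,-1)$ or $(-1,1,-1)$. In these three cases, $\eta$ equals
\begin{equation*}
-m(m-1)\sigma\tau,\qquad2m\sigma,\qquad2m\tau,
\end{equation*}
respectively, times a power series in $\sigma,\tau$ with rational coefficients and constant term $1$. Such a series has size zero. Since $m\neq1$, we get $\lambda(\eta)\geq\lambda(\sigma\tau)$ in each case. This contradicts \eqref{eq:eta}.
\end{proof}

\section{Proofs of Auxiliary Lemmas}\label{sec:aux}

\begin{proof}[The Proof of Lemma \ref{lem:knots}]
For integers $n$ and $s\geq1$, and $n<t<n+1$, we have $|(g_{s,\xi}\star x)(t)|=|\beta_{n-s+1,n}(z)|$. Hence
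\begin{equation*}
f_\xi(s)=\sum_i|\beta_{i,i+s-1}|^p.
\end{equation*}
This also holds for $s=0,-1$. Taking second differences and shifting indices gives the formula for $c_d$. If $x_i=0$ or $x_j=0$, the terms of \eqref{eq:cij} cancel in pairs. Finally, $\sum_dc_d=f_\xi(s+1)-f_\xi(s)$ for $s>D$. This equals $|X|^p$, because increasing such an $s$ by one adds one window containing the whole support and leaves the other contributions unchanged.
\end{proof}

\begin{proof}[The Proof of Lemma \ref{lem:power}]
By homogeneity and symmetry, assume $M=\max\{|A|,|B|\}=1$. All constants below depend only on $m$. Put $\epsilon=|C-\wt C|$, $\sigma=(A+B)/2$ and $\tau=|A-B|/2$. Then $|\sigma|+\tau=1$ and $|\sigma-\wt\sigma|=\epsilon/2$. Let
\begin{equation*}
G(\sigma,t)=|\sigma+t|^m+|\sigma-t|^m.
\end{equation*}
By hypothesis, $G(\sigma,\tau)-G(\wt\sigma,\wt\tau)=O(\epsilon)$. Since $G$ is Lipschitz on bounded sets, also $G(\sigma,\tau)-G(\sigma,\wt\tau)=O(\epsilon)$.

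For $t>0$ and a constant $c>0$,
\begin{equation*}
\partial_tG(\sigma,t)=m(m-1)\int_{|\sigma|-t}^{|\sigma|+t}|r|^{m-2}dr\geq ct(|\sigma|+t)^{m-2},
\end{equation*}
as one sees by keeping only $r\geq|\sigma|+t/2$. If $\tau\neq\wt\tau$, set $t_\theta=((1-\theta)\tau^2+\theta\wt\tau^2)^{1/2}$. Then
\begin{equation*}
G(\sigma,\wt\tau)-G(\sigma,\tau)=(\wt\tau^2-\tau^2)\int_0^1\frac{\partial_tG(\sigma,t_\theta)}{2t_\theta}\,d\theta.
\end{equation*}
For $\theta\leq3/4$ we have $1/2\leq|\sigma|+t_\theta\leq2$, so the integral is bounded below by a positive constant. Hence $\tau^2-\wt\tau^2=O(\epsilon)$. The result follows from $AB=\sigma^2-\tau^2$.
\end{proof}

\begin{proof}[The Proof of Lemma \ref{lem:indep}]
Suppose there is a linear relation, and discard terms until the family is minimally dependent. Then $3\leq n\leq6$. After dividing by the greatest common divisor, we may assume that the $F_i$ have no common zero.

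If $p$ is even, put $\phi_i=F_i$ and $N=m$. If $p$ is odd, continue the relation around a point $u_0\in\mathbb{C}$. This changes the signs of exactly those terms for which $F_i$ has odd order at $u_0$, and some $F_i$ has order zero there. No sign can change, since adding the two relations would otherwise give a shorter one. So $F_i=\phi_i^2$ with $\phi_i\in\mathbb{C}[u]$, and we put $N=p$. In both cases $N\geq24$, and we have a minimal relation $\sum_i\alpha_i\phi_i^N=0$.

The Wronskian $W$ of any $n-1$ of these terms is nonzero, and up to sign it does not depend on the omitted term. The column belonging to $\phi_i$ is divisible by $\phi_i^{N-n+2}$. At each point we may omit a term that does not vanish there, so $\prod_i\phi_i^{N-n+2}$ divides $W$. Let $d_i=\deg\phi_i$ and $d=\max_id_i\geq1$. Omitting a term of largest degree gives
\begin{equation*}
(N-n+2)\sum_id_i\leq\deg W<N\Big(\sum_id_i-d\Big).
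\end{equation*}
Thus $Nd<(n-2)\sum_id_i\leq24d$, a contradiction.
\end{proof}

\section{Sharpness}\label{sec:sharp}

We close with two examples. The first shows that, with positive probability, a single Gaussian frequency fails. For $D=1$ the signals in it are collision free.

\begin{example}
Let $p\neq2$ and $D\geq1$. There are a nonempty open set of signals $x$ with support $\{0,\ldots,D\}$ and an open interval of frequencies $\xi$ such that, for each such $x$ and $\xi$, an inequivalent signal with the same support has the same $c_d$ for all $d$.
\end{example}

\begin{proof}
Let $\Phi_\xi(x)=(c_0,\ldots,c_D)$ and $(Tx)_j=(-1)^jx_j$. At $z=-\ii$, the map $T$ conjugates every window sum, so $\Phi_{\pi/2}\circ T=\Phi_{\pi/2}$. Call $x$ \emph{regular} if $x_0,\ldots,x_D>0$, if $\beta_{i,j}(-\ii)\neq0$ for $0\leq i\leq j\leq D$, and if the Jacobian of $\Phi_{\pi/2}$ at $x$ is invertible. Let $x^*$ be regular. For $(x,\xi)$ near $(x^*,\pi/2)$, the implicit function theorem gives $\wt x$ near $Tx^*$ with $\Phi_\xi(\wt x)=\Phi_\xi(x)$. This $\wt x$ has amplitudes of both signs, so it is not equivalent to $x$.

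We construct regular signals by induction on $D$. For $D=1$, we have $c_0=x_0^p+x_1^p$ and $c_0+c_1=(x_0^2+x_1^2)^m$, so any positive $x_0\neq x_1$ will do. For $D\geq2$, take a regular $(x_0,\ldots,x_{D-1})$ and write $w=\beta_{0,D-1}(-\ii)$. After a small perturbation, $\operatorname{Im}w\neq0$ and $|w|\neq|w-x_0|$. Append $x_D=t\geq0$. The map $\Phi_{\pi/2}$ is smooth up to $t=0$, where $c_D$ vanishes identically. Its Jacobian determinant there is the previous one multiplied by
\begin{equation*}
\partial_tc_D=p\operatorname{Re}\big[\ii^D\big(|w|^{p-2}w-|w-x_0|^{p-2}(w-x_0)\big)\big].
\end{equation*}
The factor multiplying $\ii^D$ has nonzero imaginary part because $p\neq2$. It has nonzero real part because $r\mapsto r(r^2+y^2)^{m-1}$ is strictly increasing for $y\neq0$. So the determinant is nonzero, and small $t>0$ gives a regular signal.
\end{proof}

The second example shows that the exceptional set of frequencies in case (b) must depend on $x$.

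\begin{example}
For every $p$ and all $\xi_1,\ldots,\xi_L$, there are inequivalent signals with the same $c_d$ for all $d$ at all $L$ frequencies.
\end{example}

\begin{proof}
Let $h$ be the symmetric signal with polynomial $\prod_\ell(1-2z\cos\xi_\ell+z^2)$. Bloom's sets \cite{Bloom}
\begin{equation*}
U=\{0,1,4,10,12,17\},\quad V=\{0,1,8,11,13,17\}
\end{equation*}
are collision free and have the same differences. For an integer $M>2L$, put
\begin{equation*}
x=h\star\sum_{n\in U}\delta_{Mn},\qquad\wt x=h\star\sum_{n\in V}\delta_{Mn}.
\end{equation*}
At each $\xi_\ell$, a complete copy of $h$ contributes zero to a window sum. Hence $c_{i,j}$ depends only on the positions of $i$ and $j$ within their copies of $h$ and on the distance between those copies. So $c_d=\wt c_d$. If the signals were equivalent, cancelling the polynomial of $h$ would make $V$ a translate of $U$ or of $-U$, which it is not.
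\end{proof}

\end{document}
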